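\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{scheme}{Scheme}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defined}{\triangleq}

\title{The Key Rate of Symbol Secrecy for Memoryless Sources:\\
Exact at Small Leakage Exponents, Within One Bit in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbol secrecy asks that a ciphertext reveal little about any set containing a
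fraction $\mu$ of the $n$ plaintext symbols. Calmon et al.\ bounded the
$\epsilon$-symbol secrecy available at a given key rate, and met their bound for
uniform sources at blocklengths where a maximum distance separable code exists.
We treat every memoryless source on a fixed finite alphabet, with vanishing
decoding error. Their bound is asymptotically attained for all fixed
$\epsilon>0$. For $\epsilon=0$ it is never attained when the key rate is strictly
between zero and the source entropy. To study the range in between, we limit the
leakage about each set to $2^{-nE}$ bits and allow randomized encoders. For every
source and every $0<\mu<1$, we determine the optimal key rate exactly for all $E$
below a positive threshold. For non-uniform sources, the rate and the threshold
have single-letter formulas. For uniform $q$-ary sources the rate is
$\mu\log q+E$, and our bounds on the key length match to within $O(\log n)$ bits,
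although the threshold we obtain is small. For all larger $E$, and for exactly
zero leakage, we determine the key rate to within one bit per symbol, whatever
the alphabet size. For zero leakage our bounds are also within a factor of two.
The codes attain the optimal tradeoff between rate and list size, but are not
computationally efficient.
\end{abstract}

\tableofcontents

\section{Introduction}

A key whose entropy is smaller than that of the message cannot hide the whole
message from an unbounded adversary \cite{shannon}. It may still hide every part
of moderate size. Calmon et al.\ \cite{lists,hiding} made this precise through
\emph{$\epsilon$-symbol secrecy}: the largest fraction $\mu_\epsilon$ such that
the ciphertext reveals at most $\epsilon$ bits per symbol about any set of at
most $n\mu_\epsilon$ plaintext symbols. They studied it by means of
\emph{list-source codes} (LSCs), which describe the message up to a list that the
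key then resolves.

Their central bound \cite[Lemma 2]{hiding} states that, for a memoryless source
$X$ and a key of $\kappa$ bits per symbol,
\begin{equation}\label{eq:old}
  \mu_\epsilon\le\min\left\{\frac{\kappa}{H(X)-\epsilon},\,1\right\}.
\end{equation}
They attained it at $\epsilon=0$ for a uniform source, using the syndrome of a
maximum distance separable (MDS) code \cite[Proposition 1]{hiding}. Over a fixed
alphabet, nontrivial MDS codes have bounded length. The result therefore covers
neither long messages nor non-uniform sources. Compressing the source first does
not by itself help, because secrecy is required for the original symbols.

This paper considers an arbitrary memoryless source on a fixed finite alphabet,
with a decoding error that vanishes as $n\to\infty$. We show that \eqref{eq:old}
is tight for every fixed $\epsilon>0$, and that it is not tight at $\epsilon=0$
for any $0<\kappa<H(X)$. Our main results concern the range in between, where the
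leakage is exponentially small, and its endpoint, where the leakage is zero. In
both, the encoder may use private randomness.

\subsection{Exponentially Small Leakage}

Let $\kappa^*(\mu,E)$ be the least key rate at which the leakage about every set
of $\mu n$ symbols can be held to $2^{-nE+o(n)}$ bits. For a non-uniform source
we prove that
\begin{equation}\label{eq:intro}
  \kappa^*(\mu,E)=\max\left\{\EE\Big[B\log\frac1{p(X)}\Big]\;\middle|\;
  B\in\{0,1\},\ \Pr(B=1)=\mu,\ I(X;B)\le E\right\}
\end{equation}
for all $E$ up to an explicit critical exponent $E_c(\mu)>0$
(Theorem~\ref{thm:main}). The variable $B$ describes a set of positions that is
unusually rich in rare symbols. In a typical message, a fraction $2^{-nI(X;B)}$
of all sets look like this, and the key must be long enough to cover them.

For a uniform $q$-ary source there are no rare symbols, and the right side of
\eqref{eq:intro} is $\mu\log q$. A different obstruction then appears. We prove
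that the optimal key length for hiding $t$ symbols with leakage $\eta$ is
\[
  t\log q+\log(1/\eta)+O(\log n)
\]
whenever $2^{-c\min\{t,n-t\}}\le\eta\le1/32$, where $c>0$ is a small constant
depending on $q$ (Theorem~\ref{thm:uniform}). The converse applies to all
encoders, linear or not. The optimal key rate is thus determined on an interval
of exponents for every source.

\subsection{Zero Leakage}

For every $E$, including the case of zero leakage, the right side of
\eqref{eq:intro} is a lower bound that is within $h_b(\mu)\le1$ bit of the
optimum. The proof rests on a code that makes any $\mu n$ symbols \emph{exactly}
independent of the ciphertext, for an arbitrary source distribution. For
low-entropy sources, where one bit is a large gap, we add a multiplicative
guarantee: the key rate of this code is at most twice the zero-leakage optimum
(Theorem~\ref{thm:zero}). By contrast, the key rate $\mu H(X)$ given by
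\eqref{eq:old} can be too small by an arbitrarily large factor.

\subsection{Related work}

For uniform sources, encoders with zero leakage correspond to resilient functions
\cite{chor}. It is known that a small leakage permits better parameters
\cite{kjs,dss}, and that random functions perform well in that case \cite{rv}.
Our result for fixed $\epsilon$ extends this to general sources by standard
methods. Tarnopolsky and Cohen \cite{tc} treat non-uniform data by compressing
several long messages separately and then mixing them. Their protected units are
whole messages, and their analysis does not give an optimal exponent.

Leakage exponents have been studied in privacy amplification. Hayashi
\cite{hayashi} gave an achievable exponent, and Li, Yao and Hayashi \cite{lyh}
gave bounds that match on one side of a critical rate. Regula and Cheng \cite{rc}
recently found the trace-distance exponent at all rates for a class of 4-universal
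hash families. In these works the side information is fixed. Here one encoder
must serve all sets of positions, and the exponent is different
(Remark~\ref{rem:pa}). Our first scheme randomizes the encoding of atypical
sequences, a device used for uniform compression in \cite{chou}.

Rassouli, Rosas and G\"und\"uz \cite{rrg} studied disclosures that are exactly
independent of each single sample. They bounded the residual entropy by counting
linear constraints at an extreme point, as Koller and Megiddo \cite{km} did for
small sample spaces. We count constraints only on the typical set, so that the
bound adapts to the source distribution. We also round the whole encoder at once,
in the manner of Lenstra, Shmoys and Tardos \cite{lst}, which keeps its rate
optimal. Our factor-two converse uses the orthogonality argument of Rao
\cite{rao}, in the pointwise form used by Gavinsky and Pudl\'ak \cite{gp}. For
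\emph{uniform} sources with zero leakage, coding theory gives sharper bounds (see,
e.g., \cite{bp}), and we do not improve on them.

Lower bounds for almost $t$-wise independent sample spaces appear in
\cite{alon,bshouty}. We know of no earlier bound that reaches $q^t/\eta$ up to a
polynomial factor when $t$ is linear in $n$ and $\eta$ is exponentially small.
One step of our proof, Lemma~\ref{lem:collision}, is a Delsarte-type inequality
in the spirit of Kalai and Linial \cite{kl}. Barg and McGregor \cite{bm} used
inequalities of that kind to show that random coding can be optimal below the
critical rate of the binary symmetric channel.

\subsection{Notation}

The source alphabet $\calX$ has size $q\ge2$, and $X^n$ is i.i.d.\ with $p(a)>0$
for all $a\in\calX$. For a string $u$, we write $p(u)$ for its product
probability and $\iota(u)\defined\log(1/p(u))$. For $J\subseteq[n]$, $x^J$ is the
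restriction of $x$ to $J$. Information is measured in bits, $h_b$ is the binary
entropy function, and $D(\cdot\|\cdot)$ is relative entropy. We write
$\EE[F;\mathcal E]$ for the expectation of $F$ times the indicator of
$\mathcal E$. The letter $C$ denotes constants that depend only on $q$ and may
change from line to line.

Let $n_a(x)$ be the number of occurrences of $a$ in $x$. The typical set is
\[
  T\defined\{x\in\calX^n:\ |n_a(x)-np(a)|\le n^{2/3}\text{ for all }a\}.
\]
Hoeffding's inequality gives $\Pr(X^n\notin T)\le2q\,e^{-2n^{1/3}}$. Moreover,
$|T|=2^{nH(X)+o(n)}$, and $p(x)=2^{-nH(X)+o(n)}$ uniformly on $T$. We use the
elementary estimates of the method of types \cite[Chap.~2]{ck}.

\subsection{Communication and threat model}

We use the model of \cite{hiding}, with private randomness allowed at the
encoder. Alice and Bob share a key that is uniform on $[N]$ and independent of
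$X^n$. Alice sends a ciphertext over a noiseless public channel, and Bob must
recover $X^n$ with small error probability. Eve knows the scheme, sees the
ciphertext, and has unlimited computing power. The \emph{key rate} is
$\frac1n\log N$.

\subsection{Organization of the paper}

Section~\ref{sec:defs} defines the optimal key rate and the functions that bound
it. Section~\ref{sec:design} gives two code constructions.
Section~\ref{sec:limits} proves the results for general sources, and
Section~\ref{sec:uniform} treats uniform sources. Sections~\ref{sec:discussion}
and~\ref{sec:conclusions} discuss consequences and open questions. Two lemmas are
proved in the appendices.

\section{Symbol Secrecy and Key Rate}\label{sec:defs}

\subsection{Definitions}

\begin{defn}
An $(M,N,n)$-LSC consists of an encoder $W(z|x)$, which is a channel from
$\calX^n$ to $[M]$, and of lists $g(z)\subseteq\calX^n$ with $|g(z)|\le N$. Let
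$Z$ be the output on input $X^n$. The code has \emph{rate} $\frac1n\log M$,
\emph{key rate} $\frac1n\log N$, \emph{error} $\Pr(X^n\notin g(Z))$, and
\emph{leakage}
\[
  \Lambda_t\defined\max_{|J|=t}I(X^J;Z).
\]
Its $\epsilon$-symbol secrecy $\mu_\epsilon(X^n|Z)$ is the largest $t/n$ such
that $I(X^J;Z)\le\epsilon|J|$ whenever $|J|\le t$.
\end{defn}

The codes of \cite{hiding} are those with deterministic encoders, and the
normalized list size $L$ used there corresponds to the key rate $L\log q$. Note
that $\Lambda_t\le\epsilon$ implies $\mu_\epsilon\ge t/n$, which in turn implies
$\Lambda_t\le n\epsilon$. The two measures therefore agree on the exponential
scale.

LSCs and ciphers are interchangeable, as observed in \cite{hiding}. A cipher
gives an LSC in which $Z$ is the ciphertext and $g(z)$ is the set of decryptions
of $z$ under the $N$ keys. Conversely, given an LSC, Alice sends $Z$ together
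with the position of $X^n$ in $g(Z)$ (any position if it is absent), to which she
adds the key modulo $N$. This second component is independent of $(X^n,Z)$.
Neither conversion increases the error or the leakage.

\begin{defn}
Let $0<\mu<1$ and $0<E\le\infty$. A number $\kappa$ is
\emph{$(\mu,E)$-achievable} if there are integers $t=t_n$ with $t/n\to\mu$, and a
sequence of LSCs with vanishing error, such that
\[
  \log N\le n\kappa+o(n)\qquad\text{and}\qquad\Lambda_t\le2^{-nE+o(n)}.
\]
For $E=\infty$ the second condition means $\Lambda_t=0$. The infimum of such
$\kappa$ is denoted by $\kappa^*(\mu,E)$.
\end{defn}

The function $\kappa^*$ is nondecreasing in $E$. The code with $M=1$ and $g(1)=T$
shows that $\kappa^*\le H(X)$. The lists must together cover a set of probability
tending to one, so a code of key rate $\kappa$ has asymptotic rate at least
$H(X)-\kappa$ \cite[Theorem 1]{hiding}. Our constructions attain this rate.

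\begin{defn}
Let $\calB(\mu)$ be the set of binary variables $B$, jointly distributed with
$X\sim p$, such that $\Pr(B=1)=\mu$. Define
\[
  \Phi(\mu,E)\defined\max\{\EE[B\iota(X)]:\ B\in\calB(\mu),\ I(X;B)\le E\}.
\]
Let $B_c\in\calB(\mu)$ be given by $\Pr(B_c=1|X=a)=\zeta/(\zeta+p(a))$, where
$\zeta>0$ is the unique value for which $\Pr(B_c=1)=\mu$. The \emph{critical
exponent} is $E_c(\mu)\defined I(X;B_c)$.
\end{defn}

We identify $B$ with the vector $\theta(a)=\Pr(B=1|X=a)$, so that $\calB(\mu)$ is
a polytope on which $I(X;B)$ is convex. The function
\begin{equation}\label{eq:concave}
  \EE[B\iota(X)]-I(X;B)=\sum_ap(a)\big[\theta(a)\iota(a)+h_b(\theta(a))\big]-h_b(\mu)
\end{equation}
is concave. It is maximized at $B_c$, because
$\iota(a)+\log\frac{1-\theta(a)}{\theta(a)}$ is constant in $a$ there. Also,
$E_c(\mu)>0$ if and only if $p$ is not uniform. By compactness,
$\Phi(\mu,E)\to\mu H(X)$ as $E\to0$. Since $I(X;B)\le h_b(\mu)$, we have
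$\Phi(\mu,E)=\Phi(\mu,\infty)$ for $E\ge h_b(\mu)$.

\begin{defn}
Fix a most probable symbol $a_0$. Define $G(\mu)$ as the largest entropy of a
distribution $\lambda$ on $\calX$ such that
\begin{equation}\label{eq:G}
  \lambda(a_0)\ge1-\mu\qquad\text{and}\qquad\lambda(a)\le p(a)\ \text{ for all }a\ne a_0.
\end{equation}
\end{defn}

This is a familiar function: it equals $H(X)$ minus the Hamming rate-distortion
function at distortion $\mu$ (see \cite{hv}). We will not need that identity.

\begin{example}
For a uniform source, $\Phi(\mu,E)=\mu\log q$ and $E_c(\mu)=0$. If
$\mu\le1-1/q$, then $G(\mu)=h_b(\mu)+\mu\log(q-1)$, the Gilbert--Varshamov
redundancy.
\end{example}

\begin{example}\label{ex:binary}
For a Bernoulli source with parameter $\alpha$ and $\mu\le\alpha\le1/2$, we have
$\Phi(\mu,\infty)=\mu\log(1/\alpha)$ and $G(\mu)=h_b(\mu)$.
\end{example}

\subsection{Ancillary lemmas}

We write $\pi(\cdot|z)$ for the conditional law of $X^n$, or of any subsequence
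of it, given $Z=z$.

\begin{lem}\label{lem:div}
If $P$ has density $F$ with respect to $Q$, then
\begin{equation}\label{eq:div}
  \EE_Q[(F-1)^2;F<2]+\EE_Q[F;F\ge2]\le4D(P\|Q).
\end{equation}
Every LSC with error at most $1/2$ satisfies, for all $J$,
\begin{equation}\label{eq:two}
  \Pr\big(\pi(X^J|Z)\ge2p(X^J)\big)\le4I(X^J;Z),\qquad
  \Pr\Big(\pi(X^n|Z)\ge\frac1{4N}\Big)\ge\frac14.
\end{equation}
\end{lem}
\begin{proof}
We have $D(P\|Q)\ln2=\EE_Q\,\varphi(F)$, where $\varphi(r)=r\ln r-r+1$. On
$(0,2]$ we have $\varphi''\ge1/2$, so $\varphi(r)\ge(r-1)^2/4$. For $r\ge2$ the
ratio $\varphi(r)/r$ is increasing, so it is at least $\ln2-1/2\ge(\ln2)/4$. This
proves \eqref{eq:div}. Taking $P$ to be the law of $(X^J,Z)$ and $Q$ the product
of its marginals gives the first part of \eqref{eq:two}. For the second part, the
members of $g(z)$ with $\pi(x|z)<1/(4N)$ have total conditional probability at
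most $1/4$, while $X^n\in g(Z)$ with probability at least $1/2$.
\end{proof}

\begin{lem}\label{lem:types}
Let $t/n\to\mu$, let $J$ be a uniformly random $t$-subset of $[n]$, and fix
$\kappa$. The following hold uniformly over $x\in T$.
\begin{enumerate}
\item[(a)] $\EE_J\min\{1,2^{\iota(x^J)-n\kappa}\}\le2^{-nE_r+o(n)}$, where
\[
  E_r\defined\min_{B\in\calB(\mu)}\Big[I(X;B)+\big(\kappa-\EE[B\iota(X)]\big)^+\Big].
\]
\item[(b)] If $B\in\calB(\mu)$ and $\EE[B\iota(X)]>\kappa$, then
$\Pr_J(\iota(x^J)\ge n\kappa)\ge2^{-nI(X;B)-o(n)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $0\le k_a\le n_a(x)$ be integers with sum $t$. The probability that $x^J$
contains $k_a$ copies of each $a$ is
\[
  \binom nt^{-1}\prod_a\binom{n_a(x)}{k_a}=2^{-n\hat I+O(\log n)},
\]
where $\hat I$ is the mutual information of the joint type of $x$ and the
indicator vector of $J$. On this event $\iota(x^J)=\sum_ak_a\iota(a)$. There are
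polynomially many such joint types. Each is within $o(1)$ of the law of $(X,B)$
for some $B\in\calB(\mu)$, and each such law is within $o(1)$ of one of these
types. Both claims follow by uniform continuity.
\end{proof}

\section{LSC design}\label{sec:design}

\subsection{A construction based on binning}

\begin{scheme}\label{sch:bin}
Fix a nonempty set $S\subseteq\calX^n$ and a map $f:S\to[M]$.

\emph{Encoding}: If $x\in S$, output $f(x)$. Otherwise output a uniformly random
element of $[M]$.

\emph{Decoding}: Output the list $g(z)=f^{-1}(z)$.
\end{scheme}

\begin{lem}\label{lem:bin}
Let $M\le q^n$ and $p_S\defined\max_{x\in S}p(x)$. There is a map $f$ for which
all lists have size at most $Cn(1+|S|/M)$ and, for every $J\subseteq[n]$,
\begin{equation}\label{eq:bin}
  I(X^J;Z)\le Cn^2\,\EE\Big[\min\Big\{1,\frac{Mp_S}{p(X^J)}\Big\};\,X^n\in S\Big].
\end{equation}
\end{lem}
\begin{proof}
Choose the values of $f$ independently and uniformly. Let $Y$ be a sum of
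independent variables in $[0,\rho]$, with $\EE Y=\tau$. Its variance is at most
$\tau\rho$, so Bernstein's inequality \cite[Sec.~2.8]{blm} gives
$|Y-\tau|\le\sqrt{2r\tau\rho}+r\rho$ with probability at least $1-2e^{-r}$. For
$r\ge1$ this implies
\begin{equation}\label{eq:bern}
  |Y-\tau|\le3r\max\{\sqrt{\tau\rho},\rho\}.
\end{equation}
We apply this to each $|f^{-1}(z)|$, with $\rho=1$ and $\tau=|S|/M$. We also apply
it, for each $J$, each $u\in\calX^J$ and each $z$, to
\[
  Y_z=M\sum_{x\in S:\,x^J=u}\frac{p(x)}{p(u)}\one\{f(x)=z\},\qquad
  \rho=\frac{Mp_S}{p(u)},\qquad\tau=\Pr(X^n\in S\mid X^J=u).
\]
There are at most $(q+1)^{2n}$ sums in all. With $r=\ln(4(q+1)^{2n})$, some $f$
satisfies \eqref{eq:bern} for all of them. The bound on the lists follows.

Fix $J$ and $u$, and let $U$ be the uniform law on $[M]$. Since
$M\Pr(Z=z|X^J=u)=1+Y_z-\tau$,
\[
  D(P_{Z|X^J=u}\|U)\ln2\le\frac1M\sum_z(Y_z-\tau)^2.
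\]
If $\rho\le\tau$, the right side is at most $9r^2\tau\rho$. If $\rho>\tau$, it is
at most $3r\rho\cdot2\tau$, because the $Y_z$ are nonnegative and average to
$\tau$. Convexity of relative entropy also gives
$D(P_{Z|X^J=u}\|U)\le\tau\log M$. The divergence is therefore at most
$Cn^2\tau\min\{1,\rho\}$. Its average over $u$ is at least $I(X^J;Z)$, which
proves \eqref{eq:bin}.
\end{proof}

\begin{prop}\label{prop:bin}
Let $0<\kappa<H(X)$. Use Scheme~\ref{sch:bin} with $S=T$,
$M=\lceil2^{n(H(X)-\kappa)}\rceil$ and the map of Lemma~\ref{lem:bin}. The error
vanishes and $N=2^{n\kappa+o(n)}$. If $t/n\to\mu$, $0<E<\infty$ and
\[
  \kappa\ge\Phi(\mu,E)+(E-E_c(\mu))^+,
\]
then $\Lambda_t\le2^{-nE+o(n)}$.
\end{prop}
\begin{proof}
The error is $\Pr(X^n\notin T)$, and the list size is given by
Lemma~\ref{lem:bin}. The set $T$ is invariant under permutations of the
coordinates. Hence the right side of \eqref{eq:bin} is the same for all $J$ of
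size $t$, and we may average it over $J$. Since $Mp_T=2^{-n\kappa+o(n)}$,
Lemma~\ref{lem:types}(a) gives $\Lambda_t\le2^{-nE_r+o(n)}$.

To show that $E_r\ge E$, it suffices to consider $B$ with $I(X;B)<E$. Move along
the segment from $B$ to $B_c$, and stop as soon as the mutual information reaches
$E$ or the segment ends. The function \eqref{eq:concave} does not decrease along
the way. At the stopping point it is at most $\Phi(\mu,E)-E$ in the first case,
and at most $\Phi(\mu,E)-E_c(\mu)$ in the second. Both values are at most
$\kappa-E$. Thus $I(X;B)+\kappa-\EE[B\iota(X)]\ge E$.
\end{proof}

\begin{remark}\label{rem:pa}
Let $p_j$ be the law of $X$ given $B=j$. Then
$I(X;B)=\mu D(p_1\|p)+(1-\mu)D(p_0\|p)$. The usual hashing exponent
\cite{hayashi}, with $X^J$ as side information, contains only the second term.
Scheme~\ref{sch:bin} gains the first because it hashes only typical messages. If
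such a message is atypical outside $J$, it must also be atypical inside $J$.
\end{remark}

\subsection{A construction with zero leakage}

Let $\mathcal V$ be the space of real functions on $T$ spanned by the indicators
$\one\{x^J=u\}$ with $|J|\le t$.

\begin{scheme}\label{sch:zero}
Consider the nonnegative arrays $(W(z|x))_{x\in T,z\in[M]}$ such that
$\sum_zW(z|x)=1$ for all $x\in T$, and
\begin{equation}\label{eq:balance}
  \sum_{x\in T}p(x)\phi(x)\Big(W(z|x)-\frac1M\Big)=0
  \qquad\text{for all }\phi\in\mathcal V,\ z\in[M].
\end{equation}
They form a bounded polytope, which contains the constant array $1/M$. Fix a
vertex $W$.

\emph{Encoding}: If $x\in T$, draw the output from $W(\cdot|x)$. Otherwise draw it
uniformly from $[M]$.

\emph{Decoding}: Output the list $g(z)=\{x\in T:W(z|x)=1\}$.
\end{scheme}

\begin{prop}\label{prop:zero}
Let $t/n\to\mu$ and $G(\mu)<\kappa<H(X)$. With
$M=\lceil2^{n(H(X)-\kappa)}\rceil$, Scheme~\ref{sch:zero} has $\Lambda_t=0$,
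vanishing error, and lists of size at most $2^{n\kappa+o(n)}$.
\end{prop}
\begin{proof}
By \eqref{eq:balance}, $\Pr(X^J=u,Z=z)=p(u)/M$ whenever $|J|\le t$. Hence
$\Lambda_t=0$ and $Z$ is uniform. In particular $g(z)$ has probability at most
$1/M$, so $|g(z)|\le1/(M\min_{x\in T}p(x))=2^{n\kappa+o(n)}$.

Next we bound $d\defined\dim\mathcal V$. Since
$\one\{x_i=a_0\}=1-\sum_{a\ne a_0}\one\{x_i=a\}$, the space $\mathcal V$ is
spanned by the indicators in which $u$ does not contain $a_0$. Label such an
indicator by the string $y\in\calX^n$ that equals $u$ on $J$ and $a_0$ elsewhere.
Then $n_{a_0}(y)\ge n-t$. Unless the indicator vanishes on $T$, we also have
$n_a(y)\le np(a)+n^{2/3}$ for $a\ne a_0$. The type of $y$ is then within $o(1)$ of
a distribution satisfying \eqref{eq:G}. Counting these strings gives
$d\le2^{nG(\mu)+o(n)}$.

The polytope is cut out of the nonnegative orthant by at most $|T|+Md$ linear
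equations. A vertex therefore has at most $|T|+Md$ nonzero entries. Each $x\in T$
accounts for at least one, so at most $Md$ sequences have more than one. Every
other $x\in T$ is encoded deterministically and belongs to its list. The error is
thus at most
\[
  \Pr(X^n\notin T)+Md\,p_T\le o(1)+2^{-n(\kappa-G(\mu))+o(n)}.\qedhere
\]
\end{proof}

\section{Symbol Secrecy of LSCs}\label{sec:limits}

\subsection{Fixed leakage per symbol}

We first show that a single sequence of deterministic codes attains
\eqref{eq:old} for all positive $\epsilon$.

\begin{thm}\label{thm:fixed}
Let $0<\kappa<H(X)$. There is a sequence of deterministic LSCs with vanishing
error, key rate tending to $\kappa$ and rate tending to $H(X)-\kappa$, such that
\[
  \mu_\epsilon(X^n|Z)\to\min\Big\{\frac{\kappa}{H(X)-\epsilon},1\Big\}
  \qquad\text{for every }0<\epsilon<H(X).
\]
No sequence of LSCs with vanishing error and this key rate has a larger limit
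superior.
\end{thm}
\begin{proof}
The converse is that of \cite{hiding}. Fano's inequality for lists gives
$H(X^J|Z)\le H(X^n|Z)\le n\kappa+o(n)$, so $I(X^J;Z)\le\epsilon|J|$ implies
$|J|(H(X)-\epsilon)\le n\kappa+o(n)$.

For achievability, let $Z_0$ be the output of the code in
Proposition~\ref{prop:bin}. Put $Z=Z_0$ if $X^n\in T$ and $Z=1$ otherwise, so that
$Z$ is a function of $X^n$. Since $\Pr(Z\ne Z_0)\le2qe^{-2n^{1/3}}$, Fano's
inequality gives $H(Z|Z_0)\to0$.

Fix $\mu<\kappa/H(X)$ and let $t=\lfloor\mu n\rfloor$. The condition of
Proposition~\ref{prop:bin} holds for some $E>0$. Since
$I(X^J;Z)\le I(X^J;Z_0)+H(Z|Z_0)$, the leakage $\Lambda_t$ of $Z$ tends to zero.
By the chain rule, $I(X^J;Z)\le\Lambda_t+(|J|-t)^+H(X)$ for every $J$. For large
$n$ and nonempty $J$, this is at most $\epsilon|J|$ provided that
$|J|(H(X)-\epsilon)\le tH(X)-\Lambda_t$. The code does not depend on $\mu$, so we
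may let $\mu$ increase to $\kappa/H(X)$.
\end{proof}

\subsection{A converse for small leakage}

\begin{prop}\label{prop:converse}
For $0<\mu<1$ and $0<E\le\infty$, we have $\kappa^*(\mu,E)\ge\Phi(\mu,E)$.
\end{prop}
\begin{proof}
Since $\Phi(\mu,\infty)=\Phi(\mu,1)$, we may assume that $E$ is finite. Suppose
that $\kappa<\kappa'<\Phi(\mu,E)$ and that $\kappa$ is achievable. Moving the
maximizer in $\Phi$ slightly towards the constant vector $\theta=\mu$ gives
$B\in\calB(\mu)$ with $I(X;B)<E$ and $\EE[B\iota(X)]>\kappa'$.

For large $n$ we have $8N\le2^{n\kappa'}$. By \eqref{eq:two}, with probability at
least $1/5$ both $X^n\in T$ and $\pi(X^n|Z)\ge1/(4N)$. On this event, every $J$
with $\iota(X^J)\ge n\kappa'$ satisfies
\[
  \pi(X^J|Z)\ge\pi(X^n|Z)\ge\frac1{4N}\ge2p(X^J).
\]
Average the first part of \eqref{eq:two} over all $J$ of size $t$.
Lemma~\ref{lem:types}(b) gives $4\Lambda_t\ge\frac152^{-nI(X;B)-o(n)}$, which
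contradicts $\Lambda_t\le2^{-nE+o(n)}$.
\end{proof}

\subsection{Absolute symbol secrecy}

The next theorem shows that Scheme~\ref{sch:zero} is close to optimal, both
additively and multiplicatively.

\begin{thm}\label{thm:zero}
For every memoryless source on a finite alphabet and every $0<\mu<1$,
\[
  \max\Big\{\Phi(\mu,\infty),\ \frac12G(\mu)\Big\}\le\kappa^*(\mu,\infty)\le G(\mu)
  \le\Phi(\mu,\infty)+h_b(\mu).
\]
\end{thm}
\begin{proof}
Propositions~\ref{prop:zero} and~\ref{prop:converse}, together with
$\kappa^*\le H(X)$, give $\Phi(\mu,\infty)\le\kappa^*(\mu,\infty)\le G(\mu)$. Let
$\lambda$ attain $G(\mu)$, and put $\nu=1-\lambda(a_0)$.

\emph{The additive bound.} We claim that $\nu=\min\{\mu,1-p(a_0)\}$. Otherwise
$\nu<\mu$, and some $a\ne a_0$ has $\lambda(a)<p(a)\le p(a_0)<\lambda(a_0)$. Moving
a little mass from $a_0$ to $a$ would then increase the entropy. Thus
$0\le\mu-\nu\le p(a_0)$, and we can define $B\in\calB(\mu)$ by
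\[
  \Pr(B=1,X=a)=\lambda(a)\quad(a\ne a_0),\qquad\Pr(B=1,X=a_0)=\mu-\nu.
\]
The variable that equals $X$ when $B=1$, and $a_0$ otherwise, has law $\lambda$.
Hence
\[
  G(\mu)\le h_b(\mu)+\mu H(X|B=1)\le h_b(\mu)+\EE[B\iota(X)]\le h_b(\mu)+\Phi(\mu,\infty).
\]

\emph{The multiplicative bound.} Consider a code with $\Lambda_t=0$. For
$x\in\calX^n$, define
\[
  Q_x(y)=\sum_{|J|\le t/2}\ \prod_{i\in J}\Big(\frac{\one\{y_i=x_i\}}{p(x_i)}-1\Big).
\]
Under $p$, the $i$th factor has mean zero and variance $1/p(x_i)-1$. Therefore
$\EE\,Q_x(X^n)^2=Q_x(x)$. The function $Q_x^2$ is a sum of functions of at most
$t$ coordinates, so it has the same mean given $Z=z$. It follows that
$\pi(x|z)Q_x(x)^2\le Q_x(x)$. By \eqref{eq:two}, for large $n$ there is an
$x\in T$ with $Q_x(x)\le4N$.

In the sum $Q_x(x)$, keep only the sets $J$ on which $x$ has no $a_0$ and has
$k_a$ copies of each $a\ne a_0$, where $k_a=n\lambda(a)/2+o(n)$ and
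$\sum_ak_a\le t/2$. This gives
\[
  4N\ge\prod_{a\ne a_0}\binom{n_a(x)}{k_a}\Big(\frac{1-p(a)}{p(a)}\Big)^{k_a}.
\]
Put $\theta_a=\lambda(a)/(2p(a))$ and
\[
  \psi(\theta)\defined-\frac{(1-\theta)\ln(1-\theta)}{\theta}
  =1-\sum_{k\ge1}\frac{\theta^k}{k(k+1)},
\]
so that $h_b(\theta)\ln2=\theta[\ln(1/\theta)+\psi(\theta)]$. Taking logarithms
and letting $n\to\infty$, we obtain the first line below. The second is the
definition of entropy.
\begin{align*}
  2\kappa^*(\mu,\infty)\ln2&\ge\sum_{a\ne a_0}\lambda(a)
     \Big[\ln\frac1{\lambda(a)}+\psi(\theta_a)+\ln(2-2p(a))\Big],\\
  G(\mu)\ln2&=\sum_{a\ne a_0}\lambda(a)\Big[\ln\frac1{\lambda(a)}+\psi(\nu)\Big].
\end{align*}
For $a\ne a_0$ we have $p(a)\le1/2$, so $\lambda(a)\le\theta_a\le1/2$. The series
shows that $\psi$ is decreasing and that $|\psi'|\le1$ on $[0,1/2]$. Since
$\nu\ge\lambda(a)$,
\[
  \psi(\nu)-\psi(\theta_a)\le\theta_a-\lambda(a)=\theta_a(1-2p(a))
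  \le\frac{1-2p(a)}2\le\ln(2-2p(a)).
\]
Comparing the two sums term by term gives $G(\mu)\le2\kappa^*(\mu,\infty)$.
\end{proof}

\subsection{The tradeoff between key rate and leakage exponent}

We can now state the main result.

\begin{thm}\label{thm:main}
For every memoryless source on a finite alphabet, every $0<\mu<1$ and every
$0<E\le\infty$,
\[
  \Phi(\mu,E)\le\kappa^*(\mu,E)\le\Phi(\mu,E)+\min\big\{(E-E_c(\mu))^+,\ h_b(\mu)\big\}.
\]
In particular, if the source is not uniform, then $E_c(\mu)>0$ and
$\kappa^*(\mu,E)=\Phi(\mu,E)$ for all $0<E\le E_c(\mu)$.
\end{thm}
\begin{proof}
The lower bound is Proposition~\ref{prop:converse}. Proposition~\ref{prop:bin}
and $\kappa^*\le H(X)$ give the upper bound with the term $(E-E_c(\mu))^+$. If
$E\le h_b(\mu)$, this term is the minimum. If $E>h_b(\mu)$, then
Theorem~\ref{thm:zero} gives
\[
  \kappa^*(\mu,E)\le\kappa^*(\mu,\infty)\le\Phi(\mu,\infty)+h_b(\mu)
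  =\Phi(\mu,E)+h_b(\mu).\qedhere
\]
\end{proof}

\section{Uniform Sources}\label{sec:uniform}

For a uniform source, Theorem~\ref{thm:main} places $\kappa^*(\mu,E)$ between
$\mu\log q$ and $\mu\log q+E$. We show that the upper value is correct for small
$E$. The idea is to reveal all but $b$ of the $t$ symbols, where $b$ is a small
fraction of the number of remaining positions. A short list forces the remaining
symbols to have a large collision probability. Two lemmas convert this into
leakage about $b$ of them.

\subsection{Collisions and divergence}

Identify $\calX$ with the cyclic group $\Zq$. Let $P$ be a distribution on
$\Zq^m$, let $P_J$ be its marginal on $J$, and let $U_J$ be the uniform law on
$\Zq^J$. For a uniformly random $b$-subset $J$ of $[m]$, define
\[
  D_b\defined\EE_J\,D(P_J\|U_J),\qquad
  \chi_b\defined\EE_J\Big[q^b\sum_uP_J(u)^2-1\Big].
\]
Thus $\chi_b$ is the average chi-square divergence. There are integers
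$\ell_0,b_0\ge8$, depending only on $q$, such that the following two lemmas hold
whenever $b\ge b_0$ is even and $\ell\defined\lfloor m/b\rfloor\ge\ell_0$.

\begin{lem}\label{lem:collision}
$\displaystyle\sum_yP(y)^2\le\ell^{-b/4}+Cb\,q^{-b}\chi_b$.
\end{lem}

\begin{lem}\label{lem:reverse}
If $D_b\le\ell^{-b/10}$, then $\chi_b\le CD_b$.
\end{lem}

The proofs are in the appendices. For a single set $J$, the chi-square divergence
can exceed the relative entropy by a factor exponential in $b$.
Lemma~\ref{lem:reverse} says that, once the average leakage is small, this cannot
happen on average over $J$.

\subsection{The optimal key length}

\begin{thm}\label{thm:uniform}
For each $q\ge2$ there are $c,C>0$ with the following property. Let the source be
uniform, let $1\le t\le n-1$, and let $0<\eta\le1/32$.
\begin{enumerate}
\item[(a)] There is a deterministic LSC with zero error, $\Lambda_t\le\eta$ and
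$N\le n^Cq^t/\eta$.
\item[(b)] If $\eta\ge2^{-c\min\{t,n-t\}}$, then every LSC with error at most
$1/2$ and $\Lambda_t\le\eta$ has $N\ge n^{-C}q^t/\eta$.
\end{enumerate}
Consequently, $\kappa^*(\mu,E)=\mu\log q+E$ for $0<E<c\min\{\mu,1-\mu\}$.
\end{thm}
\begin{proof}
(a) Lemma~\ref{lem:bin} with $S=\calX^n$ gives $\Lambda_t\le C_1n^2Mq^{t-n}$ for a
constant $C_1\ge1$. Take $M=\max\{1,\lfloor\eta q^{n-t}/(C_1n^2)\rfloor\}$. The
leakage is at most $\eta$, since it is zero when $M=1$. The lists have size at
most $Cn^3q^t/\eta$.

(b) If $N\le q^t/8$, then for $|J|=t$ the second part of \eqref{eq:two} gives
$\pi(X^J|Z)\ge2q^{-t}$ with probability at least $1/4$. This contradicts the first
part, so $N>q^t/8$. That proves the claim when $\eta\ge n^{-b_0}$. Assume from now
on that $\eta<n^{-b_0}$. We may take $\ell_0\ge\max\{q^{12},2^{25}\}$, and we set
$c=1/(8\ell_0)$.

\emph{Choice of $b$.} Put $\ell(b)=1+\lfloor(n-t)/b\rfloor\le n$. Let $b$ be the
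least positive even integer with $b\log\ell(b)\ge6\log(1/\eta)$. To see that it
exists, let $b_1$ be the largest even integer not exceeding
$\min\{t,n-t\}/\ell_0$. Then $b_1\ge8\log(1/\eta)-2\ge6\log(1/\eta)$ and
$\ell(b_1)\ge\ell_0$. Hence $b\le b_1\le t$ and $\ell\defined\ell(b)\ge\ell_0$.
Also $b\ge6\log(1/\eta)/\log n\ge b_0$. Since $\ell(b-2)\ge\ell$, minimality gives
$(b-2)\log\ell<6\log(1/\eta)$. As $b\ge8$, we conclude that
\begin{equation}\label{eq:b}
  \ell^{-b/6}\le\eta\le\ell^{-b/8}.
\end{equation}

\emph{Conditioning.} Fix $A\subseteq[n]$ of size $t-b$, and let $m=n-t+b$, so
that $\ell=\lfloor m/b\rfloor$. Let $P$ be the conditional law of the $m$ symbols
outside $A$, given $(X^A,Z)$. For a $b$-set $J$ disjoint from $A$,
\[
  \EE\,D(P_J\|U_J)=I(X^J;Z|X^A)\le I(X^{A\cup J};Z)\le\eta.
\]
By Markov's inequality, $D_b\le32\eta$ except with probability at most $1/32$.

By \eqref{eq:two}, the event
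\[
  \mathcal E=\{\pi(X^n|Z)\ge1/(4N)\ \text{ and }\ \pi(X^A|Z)<2q^{b-t}\}
\]
has probability at least $1/4-4\eta\ge1/8$. Therefore
$\Pr(\mathcal E|X^A,Z)\ge1/16$ with probability at least $1/16$. On $\mathcal E$,
the law $P$ assigns mass at least $q^{t-b}/(8N)$ to the realized symbols. We can
thus fix a value of $(X^A,Z)$ for which
\[
  D_b\le32\eta\qquad\text{and}\qquad\sum_yP(y)^2\ge\frac{q^{t-b}}{128N}.
\]

\emph{Applying the lemmas.} By \eqref{eq:b} and the choice of $\ell_0$, we have
$32\eta\le\ell^{-b/10}$ and $\ell^{-b/4}\le q^{-b}\eta$.
Lemmas~\ref{lem:collision} and~\ref{lem:reverse} now give
\[
  \frac{q^{t-b}}{128N}\le q^{-b}\eta+Cb\,q^{-b}\eta.
\]
Hence $N\ge q^t/(Cn\eta)$, which proves (b). The last assertion follows by taking
$\eta=2^{-nE+o(n)}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The price of zero leakage}

\begin{cor}
For every memoryless source on a fixed finite alphabet, $0<\mu<1$ and
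$0<E\le\infty$, we have $\kappa^*(\mu,E)>\mu H(X)$. In particular, if
$0<\kappa<H(X)$, no sequence of LSCs with vanishing error and key rate tending to
$\kappa$ attains \eqref{eq:old} at $\epsilon=0$.
\end{cor}
\begin{proof}
For a uniform source, use Theorem~\ref{thm:uniform} and monotonicity in $E$.
Otherwise take $\theta(a)=\mu+\delta(\iota(a)-H(X))$ with $\delta>0$ small. This
gives $\Phi(\mu,E)\ge\mu H(X)+\delta\operatorname{Var}\iota(X)>\mu H(X)$.
\end{proof}

For uniform sources with zero leakage, the strict inequality is classical. For
skewed sources the gap can be large. In Example~\ref{ex:binary}, take
$\mu=\alpha\to0$. Zero leakage requires a key rate of at least
$\alpha\log(1/\alpha)=(1-o(1))H(X)$, which is almost the cost of perfect secrecy.
Vanishing leakage is possible at any key rate above $\alpha H(X)$.

\begin{example}
Let $\alpha=\mu=0.1$, so that $H(X)\approx0.469$ and $\mu H(X)\approx0.047$. Here
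$E_c\approx0.052$. As $E$ increases from $0$ to $E_c$, the optimal key rate rises
from $0.047$ to about $0.140$. With zero leakage it lies between $0.332$ and
$0.469$.
\end{example}

\subsection{The role of randomized encoding}

Scheme~\ref{sch:zero} uses private randomness only on an event of vanishing
probability. This use cannot be removed in general.

\begin{prop}
For a Bernoulli source with a transcendental parameter $\alpha$, every
deterministic encoder with $\Lambda_1=0$ is constant.
\end{prop}
\begin{proof}
Let $A$ be the set of inputs mapped to a given output, and let $Q(s)$ be its
probability under the Bernoulli$(s)$ product law. Then $Q$ is a polynomial with
integer coefficients, and
\[
  Q'(\alpha)=\sum_{i=1}^n\big[\Pr(X^n\in A|X_i=1)-\Pr(X^n\in A|X_i=0)\big]=0.
\]
Since $\alpha$ is transcendental, $Q'$ vanishes identically. Thus
$Q(\alpha)=Q(0)\in\{0,1\}$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

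For memoryless sources on finite alphabets, with vanishing decoding error, we
determined the key rate of $\epsilon$-symbol secrecy for every fixed
$\epsilon>0$. With randomized encoders we also determined it on an initial
interval of leakage exponents. Beyond that interval our bounds are within one bit
per symbol, and at zero leakage they are also within a factor of two.

Several questions remain. We have not found the exact key rate for large
exponents or for zero leakage. For linear encoders and uniform bits, the
zero-leakage question is the classical rate versus distance problem for binary
linear codes. The constant $c$ in Theorem~\ref{thm:uniform} is very small, and we
have not tried to optimize it. Finally, both schemes take exponential time, and
efficient codes with the same parameters would be of interest.

\appendix

\section{Proof of Lemma \ref{lem:collision}}

In both appendices, $\ell_0$ and $b_0$ are taken sufficiently large in terms of
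$q$. Let $\omega=e^{2\pi i/q}$ and $\hat P(v)=\sum_yP(y)\omega^{v\cdot y}$. The
\emph{weight} of $v\in\Zq^m$ is its number of nonzero coordinates. Let $w_k$ be
the average of $|\hat P(v)|^2$ over the vectors of weight $k$, so that $w_0=1$.
Parseval's identity gives
\begin{equation}\label{eq:parseval}
  \chi_b=\sum_{k=1}^b\binom bk(q-1)^kw_k.
\end{equation}
We also use the following fact. A sum or difference of independent uniform nonzero
elements of $\Zq$ is uniform on the nonzero elements, given that it is nonzero.
Indeed, laws that are constant off zero are closed under convolution.

Choose at random $s$ disjoint blocks of $\ell$ coordinates each, where $s$ is
specified below. Given the blocks, form $V$ by placing in each block,
independently, a uniformly random vector of weight one. Let $V'$ be a
conditionally independent copy. The weight of $V-V'$ is
$K=\sum_{i=1}^s(2-\xi_i)$, where the $\xi_i\in\{0,1,2\}$ are i.i.d.\ and
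$\Pr(\xi_i\ne0)=1/\ell$. Given $K=k$, the vector $V-V'$ is uniform among those of
weight $k$. Hence
\begin{equation}\label{eq:delsarte}
  \sum_k\Pr(K=k)w_k=\EE|\hat P(V-V')|^2
  =\sum_{y,y'}P(y)P(y')\,\EE\Big|\EE\big[\omega^{V\cdot(y-y')}\,\big|\,\text{blocks}\big]\Big|^2
  \ge\sum_yP(y)^2.
\end{equation}

Put $\beta=1-1/q$, $\sigma^2=\beta(1-\beta)$ and
$s=\lceil\beta b/(2-\EE\xi_1)\rceil$. Then $s\ge b/4$ and
$2s\le\beta b/(1-1/\ell)+2\le b$. In particular the blocks fit in $[m]$, and
$K\le b$. Moreover, $\Pr(K=0)\le\ell^{-s}\le\ell^{-b/4}$ and
$|\EE K-\beta b|\le2$.

It remains to compare the law of $K$ with a binomial law. Let $u_0=2/\sigma^2$.
For $|u|\le u_0$,
\[
  \ln\EE e^{u(K-\EE K)}\le s\,\EE\big[e^{-u\xi_1}-1+u\xi_1\big]
  \le\frac{2su^2e^{2u_0}}{\ell}\le\frac{b\sigma^2u^2}4.
\]
For $0\le k\le b$, put $\Delta=k-\beta b$ and $u=2\Delta/(b\sigma^2)$. Then
$|u|\le u_0$, and
\[
  \Pr(K=k)\le\EE e^{u(K-k)}\le\exp\Big(2u_0-u\Delta+\frac{b\sigma^2u^2}4\Big)
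  =e^{2u_0}e^{-\Delta^2/(b\sigma^2)}.
\]
The relative entropy in nats between Bernoulli$(k/b)$ and Bernoulli$(\beta)$ is at
most their chi-square divergence, which is $\Delta^2/(b^2\sigma^2)$. The method of
types therefore gives
\[
  \binom bk(q-1)^kq^{-b}\ge\frac1{b+1}e^{-\Delta^2/(b\sigma^2)}.
\]
Thus $\Pr(K=k)\le Cb\,q^{-b}\binom bk(q-1)^k$. Substituting this into
\eqref{eq:delsarte} for $k\ge1$ and using \eqref{eq:parseval} proves the
lemma.\qed

\section{Proof of Lemma \ref{lem:reverse}}

Reveal the coordinates in a uniformly random order, and let $J_j$ be the set of
the first $j$. Let $Y$ be independent of the order and uniform on $\Zq^m$, and put
\[
  F_j=q^jP_{J_j}(Y^{J_j}),\qquad0\le j\le b.
\]
Then $F_0=1$, $F_j\le qF_{j-1}$ and $\chi_b=\EE(F_b-1)^2$. By \eqref{eq:div} and
data processing,
\begin{equation}\label{eq:split}
  \EE[(F_j-1)^2;F_j<2]+\EE[F_j;F_j\ge2]\le4D_b\qquad(j\le b).
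\end{equation}
Since $F_b\le q^b$, this gives the preliminary bound
\begin{equation}\label{eq:crude}
  w_k\le\chi_b\le4q^bD_b\le\ell^{-b/11}\qquad(1\le k\le b).
\end{equation}
We must control the contribution of $\{F_b\ge2\}$ to $\chi_b$. We show that the
process is unlikely to reach $2$ long before time $b$, and that its second moment
grows slowly afterwards. Let $\gamma=1/30$.

\medskip\noindent\emph{Step 1: large values appear late.} By Fourier inversion,
$F_j-1$ is the sum of $\hat P(v)\omega^{-v\cdot Y}$ over the nonzero $v$ supported
in $J_j$. Since $m\le2\ell b$, the number of vectors of weight at most $\gamma b$
is at most
\[
  \Big(\frac{eqm}{\gamma b}\Big)^{\gamma b}\le(60eq\ell)^{b/30}\le\ell^{b/25}.
\]
By \eqref{eq:crude} and the Cauchy--Schwarz inequality, the sum of $|\hat P(v)|$
over the nonzero ones is at most $\ell^{b/25-b/22}\le1/2$. So if $F_j\ge2$, the
terms of weight greater than $\gamma b$ sum to at least $1/2$. Chebyshev's
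inequality and $\binom jk\le(j/b)^k\binom bk$ give
\[
  \Pr(F_j\ge2)\le4\sum_{k>\gamma b}\binom jk(q-1)^kw_k
  \le4(j/b)^{\gamma b}\chi_b\le4e^{-\gamma(b-j)}\chi_b.
\]
By \eqref{eq:split}, the same probability is at most $2D_b$. Taking the geometric
mean of the two bounds,
\begin{equation}\label{eq:late}
  \Pr(F_j\ge2)\le3e^{-\gamma(b-j)/2}\sqrt{\chi_bD_b}.
\end{equation}

\medskip\noindent\emph{Step 2: two samples rarely agree in many positions.} Let
$Y_1,Y_2$ be independent with law $P$, and let $A$ be the fraction of coordinates
in which they agree. Let $V_1,\dots,V_b$ be independent uniform vectors of weight
one. Averaging $\omega^{V_1\cdot(Y_1-Y_2)}$ over $V_1$ gives $(qA-1)/(q-1)$. Hence
\[
  \EE\Big(\frac{qA-1}{q-1}\Big)^b=\EE|\hat P(V_1+\dots+V_b)|^2.
\]
The sum $V_1+\dots+V_b$ has weight at most $b$, and is uniform given its weight.
It can vanish only if at least $b/2$ of the $V_i$ use a coordinate that was used
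earlier. This has probability at most $2^b(b/m)^{b/2}\le\ell^{-b/11}$. By
\eqref{eq:crude}, the expectation above is at most $2\ell^{-b/11}$. Since $b$ is
even, Markov's inequality gives
\begin{equation}\label{eq:agree}
  \Pr(qA>1+\gamma/4)\le2(4q/\gamma)^b\ell^{-b/11}\le q^{-3b}.
\end{equation}

\medskip\noindent\emph{Step 3: growth after the first large value.} Let $\tau$ be
the first $j$ with $F_j\ge2$, and let $\tau=\infty$ if there is none. Condition on
the first $j$ coordinates in the order and on the values of $Y$ there, and suppose
that $\tau=j$. Then $2\le F_j<2q$. Let $P'$ be $P$ conditioned on these values.
They have $P$-probability $q^{-j}F_j\ge q^{-b}$, so $P'\le q^bP$.

Put $r=b-j$. The conditional expectation of $F_b^2$ equals $F_j^2q^r$ times the
probability that two independent samples from $P'$ agree on the next $r$
coordinates. Such samples agree on all of $J_j$. Their fraction of agreements
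outside $J_j$ is therefore at most their overall fraction $A$. Given the samples,
$r$ further coordinates drawn without replacement are all agreements with
probability at most $A^r$. By \eqref{eq:agree}, the conditional expectation of
$F_b^2$ is at most
\[
  4q^2\,\EE_{P'\times P'}(qA)^r\le4q^2\big(e^{\gamma r/4}+q^rq^{2b}q^{-3b}\big)
  \le8q^2e^{\gamma r/4}.
\]

\medskip
Finally, $\Pr(\tau=j)\le\Pr(F_j\ge2)$. Summing over $j$ and using \eqref{eq:late},
\[
  \EE[F_b^2;\tau\le b]\le24q^2\sqrt{\chi_bD_b}\sum_{r\ge0}e^{-\gamma r/4}
  \le C\sqrt{\chi_bD_b}.
\]
Together with \eqref{eq:split}, this yields $\chi_b\le4D_b+C\sqrt{\chi_bD_b}$.
Solving for $\sqrt{\chi_b}$ gives $\chi_b\le CD_b$.\qed

\end{document}
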